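# Optimal Risk Bounds for Learning with Polyhedral Outer Approximations

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured predictors are often trained with a linear programming (LP) relaxation in place of exact inference. Martins, Smith and Xing (2009) bounded the risk of such a predictor by the best exact hinge loss, a statistical term, and a relaxation term $(1+S)L(1-k/m)$. Here $L$ measures the looseness of the relaxation, $S$ bounds the scores of the parts, $m$ is the sample size and $k$ is the number of exact inference calls. Under the same geometric condition, we reduce the relaxation term to $L\min\{2,O(S/\sqrt k)\}$. The dependence on the weights thus disappears even when $k=0$, and the term vanishes however slowly $k$ grows. We also prove a matching oracle lower bound for learners that output a weight vector: the rate is optimal in $L$, $S$ and $k$, and the constant 2 cannot be lowered.

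## 1. Introduction

Max-margin training of a structured predictor solves a combinatorial optimization problem at every update (Taskar et al., 2004; Tsochantaridis et al., 2004). When the output variables interact globally, this problem is typically a hard integer program, and it is common to solve its LP relaxation instead. One would like to know how much accuracy this costs, and how much exact inference is needed to recover it.

Kulesza and Pereira (2007) and Finley and Joachims (2008) gave guarantees for relaxed training in terms of the relaxed problem itself. Martins et al. (2009) compared it with *exact* training. They assume that every point added by the relaxation lies within Hamming distance $L$ of a valid output, and they analyze a subgradient method that chooses at random between exact and relaxed inference. Their bound contains a relaxation term proportional to $L$, to the fraction of relaxed steps, and to a factor that grows with the norm of the weights. This term vanishes only if almost every step is exact. They asked for tighter bounds, and for conditions under which the gap shrinks as the sample grows.

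Later work has addressed neighboring questions. Meshi et al. (2016) explain why relaxed training tends to produce integral solutions, and show that integrality generalizes. Lin and Bilmes (2012) and Wu et al. (2017) study inference with multiplicative approximation guarantees. Sontag et al. (2010) and Samdani and Roth (2012) avoid inference by comparing each label with a tractable set of competitors, which is justified under assumptions on the data or the model. To our knowledge, the bound of Martins et al. has remained the best one under their geometric condition.

This paper determines the optimal relaxation term under that condition. Let $S$ bound the scores of the parts. Our contributions are the following.

- We turn the outer polytope into a label-dependent *inner* polytope of nearly the same description size. Training with it lowers the relaxation term from $(1+S)L$ to $2L$, with no exact inference.
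- We show that $k$ exact calls lower the term to $O(SL/\sqrt k)$, whatever the sample size.
- We prove that every learner that outputs a weight vector after $k$ exact calls incurs $\Omega(L\min\{1,S/\sqrt{k+1}\})$ in the worst case. This holds even if it queries the relaxation a number of times exponential in $L$.

Sec. 2 fixes the setting and recalls the earlier bound. Sec. 3 presents the algorithm and its analysis, Sec. 4 proves the lower bounds, and Sec. 5 concludes.

## 2. Structured Classification and Outer Polytopes

We follow the setting of Martins et al. (2009). Outputs are collections of parts, identified with their indicator vectors. These form a set $V\subseteq\{0,1\}^n$ with $|V|\ge2$ and convex hull $\mathcal Z$. We are given an **outer polytope**

$$\bar{\mathcal Z}=\{\mathbf z\mid \mathbf A\mathbf z\le\mathbf b\},\qquad \mathcal Z\subseteq\bar{\mathcal Z}\subseteq[0,1]^n .$$

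An input $x$ determines a feature matrix $\mathbf F\in\mathbb R^{d\times n}$ whose columns have Euclidean norm at most $\sqrt{N_f}$. Hence

$$\|\mathbf F\mathbf u\|_2\le\sqrt{N_f}\,\|\mathbf u\|_1 . \tag{1}$$

The exact predictor $h_{\mathbf w}(x)\in V$ maximizes the score $\mathbf w^\top\mathbf F\mathbf z$ over $\mathcal Z$. The relaxed predictor $\bar h_{\mathbf w}(x)$ maximizes it over $\bar{\mathcal Z}$. Our upper bounds hold for any way of breaking ties.

For a label $\mathbf z\in V$ and any $\mathbf z'\in[0,1]^n$, the Hamming loss

$$\ell(\mathbf z';\mathbf z)\triangleq\|\mathbf z'-\mathbf z\|_1=(\mathbf 1-2\mathbf z)^\top(\mathbf z'-\mathbf z)$$

is affine in $\mathbf z'$. The exact hinge loss of the example $(x,\mathbf z)$ is

$$r(\mathbf w)\triangleq\max_{\mathbf z'\in\mathcal Z}\hat\ell(\mathbf z';\mathbf z,\mathbf w),\qquad \hat\ell(\mathbf z';\mathbf z,\mathbf w)\triangleq\mathbf w^\top\mathbf F(\mathbf z'-\mathbf z)+\ell(\mathbf z';\mathbf z).$$

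It is convex in $\mathbf w$ and at least $\ell(h_{\mathbf w}(x);\mathbf z)$. Maximizing $\hat\ell$ is called **loss-augmented inference** (LAI). An **exact call** is one linear optimization over $\mathcal Z$.

The training examples $(x_t,\mathbf z_t)$, $t=1,\dots,m$, are independent copies of a pair $(X,Y)$. We write $\mathbf F_t$ and $r_t$ for their feature matrices and hinge losses. Weights range over a closed convex set $\mathcal W\ni\mathbf 0$ on which $\|\mathbf w\|_2\le B$. We let $\Lambda$ bound $r$ on $\mathcal W$, let $R$ bound $\|\mathbf F(\mathbf z'-\mathbf z)\|_2$ for $\mathbf z,\mathbf z'\in\mathcal Z$, and put

$$S\triangleq B\sqrt{N_f},\qquad r^*\triangleq\min_{\mathbf w\in\mathcal W}\frac1m\sum_{t=1}^m r_t(\mathbf w).$$

The geometric condition of Martins et al. (2009, Prop. 2) is that, for some $L>0$,

$$\text{every point of }\bar{\mathcal Z}\setminus\mathcal Z\text{ is within }\ell_1\text{-distance }L\text{ of a point of }V. \tag{C}$$

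Their algorithm uses relaxed LAI with probability $\eta$ and exact LAI otherwise. Their Prop. 5 states that, with probability at least $1-\delta$, its output satisfies for all $\mathbf w\in\mathcal W$

$$\begin{aligned}\mathbb E\ell(h_{\hat{\mathbf w}}(X);Y)\le{}&\frac1m\sum_t r_t(\mathbf w)+\frac\lambda2\|\mathbf w\|^2+\frac{G^2(1+\log m)}{2\lambda m}\\&+\Lambda\sqrt{\frac{8\ln(2/\delta)}m}+\big(1+\|\mathbf w\|\sqrt{N_f}\big)L\eta .\end{aligned}\tag{2}$$

Here $\lambda$ is a regularization parameter and $G$ bounds the subgradients. If $\eta$ varies over time, its average appears instead. We call the last summand the **relaxation term**.

Both (2) and our bounds under (C) are informative when $L$ is small compared with the diameter of $\mathcal Z$. This is a real restriction, and we do not claim it for any particular parsing polytope.[1] Throughout Sec. 3 we assume (C), with $L$ known to the learner.

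> [1] One family of examples consists of the sets $V$ that meet every $\nu$-dimensional face of the cube, called sets of *notch* at most $\nu$ by Benchetrit et al. (2018). For $\nu\ge1$, every relaxation of such a set satisfies (C) with $L=2\nu$. Indeed, given $\bar{\mathbf z}\notin\mathcal Z$, choose $\mathbf c$ with $\mathbf c^\top\bar{\mathbf z}<\min_V\mathbf c^\top\mathbf z$. Flip and permute coordinates so that $0\le c_1\le\dots\le c_n$, and take $\mathbf z\in V$ supported on the first $\nu$ coordinates. Then $c_\nu\sum_{i>\nu}\bar z_i<\mathbf c^\top\mathbf z\le\nu c_\nu$, so $\|\bar{\mathbf z}-\mathbf z\|_1<2\nu$.

## 3. Learning with Few Exact Calls

### 3.1. Approximation Bounds

The proof of (2) applies (C) to the relaxed optimum. We use (C) in the contrapositive: a point of $\bar{\mathcal Z}$ that is far from every integer point must belong to $\mathcal Z$.

**Lemma 1** *Let $\mathbf z\in V$ and $\bar{\mathbf z}\in\bar{\mathcal Z}$ satisfy $D\triangleq\|\bar{\mathbf z}-\mathbf z\|_1>2L$. Then $\mathbf z+\tau(\bar{\mathbf z}-\mathbf z)\in\mathcal Z$ for all $0\le\tau\le1-L/D$.*

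*Proof:* First take $\tau$ in the nonempty interval $[1/2,\,1-L/D)$, and let $a_i=|\bar z_i-z_i|\le1$. The $i$-th coordinate of the point is at distance $\tau a_i$ from $z_i$, and at distance $1-\tau a_i$ from $1-z_i$. Both distances are at least $(1-\tau)a_i$. The point is therefore at distance at least $(1-\tau)D>L$ from all of $\{0,1\}^n$. It lies in $\bar{\mathcal Z}$ by convexity, so it lies in $\mathcal Z$ by (C). The remaining values of $\tau$ follow because $\mathcal Z$ is closed, convex and contains $\mathbf z$. □

We next gather enough of these points into a polytope with a concise description. Let $J=\lceil\log_2(1+n/L)\rceil$ and $s_j=(2^j-1)L$. For $0\le j<J$, let $\psi_j$ be the affine function that agrees with $s\mapsto s/(s+L)$ at $s_j$ and $s_{j+1}$.

Fix a label $\mathbf z$. If $\max_{\bar{\mathbf z}\in\bar{\mathcal Z}}\ell(\bar{\mathbf z};\mathbf z)\le2L$, which one LP decides, let $\underline{\mathcal Z}(\mathbf z)\triangleq\{\mathbf z\}$. Otherwise, let $\underline{\mathcal Z}(\mathbf z)$ consist of the points $\mathbf z+\mathbf v$ such that some $\tau\in[0,1]$ satisfies

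$$\mathbf A\mathbf v\le\tau(\mathbf b-\mathbf A\mathbf z),\qquad \tau\le\psi_j\big((\mathbf 1-2\mathbf z)^\top\mathbf v\big)\quad(0\le j<J). \tag{3}$$

The first constraint is the usual homogenization of $\bar{\mathcal Z}$ (Balas, 1979). The system has one more variable and $J+2$ more constraints than the original relaxation. Define the **inner hinge loss**

$$\underline r(\mathbf w)\triangleq\max_{\mathbf z'\in\underline{\mathcal Z}(\mathbf z)}\hat\ell(\mathbf z';\mathbf z,\mathbf w).$$

**Proposition 2** *We have $\mathbf z\in\underline{\mathcal Z}(\mathbf z)\subseteq\mathcal Z$. Moreover, if $\bar{\mathbf z}\in\bar{\mathcal Z}$ satisfies $\mathbf w^\top\mathbf F(\bar{\mathbf z}-\mathbf z)\ge0$, then*

$$\ell(\bar{\mathbf z};\mathbf z)-2L\;\le\;\underline r(\mathbf w)\;\le\;r(\mathbf w). \tag{4}$$

*In particular, (4) holds for $\bar{\mathbf z}=h_{\mathbf w}(x)$ and for $\bar{\mathbf z}=\bar h_{\mathbf w}(x)$.*

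*Proof:* In the first case of the definition, $\underline r=0$ and the claims are immediate. Assume therefore that some $\mathbf z+\mathbf u_0\in\bar{\mathcal Z}$ has $\|\mathbf u_0\|_1>2L$.

Let $\psi=\min_j\psi_j$. By concavity, $\psi$ is the piecewise linear interpolant of $s/(s+L)$ on $[0,s_J]\supseteq[0,n]$. We claim that, on this interval,

$$\frac{s}{s+2L}\le\psi(s)\le\min\Big\{\frac s{s+L},\frac s{2L}\Big\}. \tag{5}$$

The upper bound follows from concavity and from $\psi_0(s)=s/(2L)$. The latter also gives the lower bound on $[0,s_1]$. On $[s_j,s_{j+1}]$ with $j\ge1$, put $y=s+L$ and $y_0=2^jL$, so that $y\ge y_0\ge2L$. Then

$$1-\psi(s)=\frac{L(3y_0-y)}{2y_0^2}\le\frac{9L}{8y}\le\frac{2L}{y+L}=1-\frac s{s+2L},$$

where we used $y(3y_0-y)\le9y_0^2/4$. This proves (5).

The pair $(\mathbf v,\tau)=(\mathbf 0,0)$ satisfies (3), so $\mathbf z\in\underline{\mathcal Z}(\mathbf z)$. Now take any solution of (3). If $\tau=0$, then $\mathbf v=\mathbf 0$ because $\bar{\mathcal Z}$ is bounded. Otherwise put $\mathbf u=\mathbf v/\tau$ and $D=\|\mathbf u\|_1$. Then $\mathbf z+\mathbf u\in\bar{\mathcal Z}$ and $\tau\le\psi(\tau D)$. By (5), $D\ge2L$ and $\tau\le1-L/D$.

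If $D>2L$, Lemma 1 gives $\mathbf z+\mathbf v\in\mathcal Z$. If $D=2L$, then $\tau\le1/2$, and we apply Lemma 1 in the direction $(1-\epsilon)\mathbf u+\epsilon\mathbf u_0$. This direction has norm greater than $2L$ because the loss is affine. Letting $\epsilon\to0$ again gives $\mathbf z+\mathbf v\in\mathcal Z$. Hence $\underline{\mathcal Z}(\mathbf z)\subseteq\mathcal Z$ and $0\le\underline r\le r$.

For the left inequality in (4), we may assume $D\triangleq\ell(\bar{\mathbf z};\mathbf z)>2L$. Take $\tau=1-2L/D$ and $\mathbf v=\tau(\bar{\mathbf z}-\mathbf z)$. With $s=\|\mathbf v\|_1=D-2L$ we have $\tau=s/(s+2L)\le\psi(s)$, so (3) holds. Thus $\underline r(\mathbf w)\ge\mathbf w^\top\mathbf F\mathbf v+s\ge D-2L$. □

The relaxed hinge loss can exceed $r$ by an amount measured in units of *score*, which is why $\|\mathbf w\|$ appears in the relaxation term of (2). The inner hinge loss never exceeds $r$, and the price of using it is measured in units of *loss*.

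Lemma 1 also gives an approximate form of algorithmic separability, with no restriction on the norm of the separator.[2]

**Corollary 3** *Suppose that $r_t(\mathbf w^*)=0$ for all $t$. Then $\ell(\bar h_{\mathbf w^*}(x_t);\mathbf z_t)\le2L$ for all $t$. Consider also the perceptron that starts at $\mathbf 0$, computes $\mathbf u=\bar h_{\mathbf w}(x_t)-\mathbf z_t$, and subtracts $\mathbf F_t\mathbf u/\|\mathbf u\|_1$ from $\mathbf w$ whenever $\|\mathbf u\|_1>2L$. It suffers a loss above $2L$ at most $N_f\|\mathbf w^*\|^2$ times.*

*Proof:* If $\mathbf z_t+\mathbf u\in\bar{\mathcal Z}$ and $\|\mathbf u\|_1>2L$, then $\mathbf z_t+\mathbf u/2\in\mathcal Z$ by Lemma 1. Hence $\mathbf w^{*\top}\mathbf F_t\mathbf u\le-\|\mathbf u\|_1$, which proves the first claim. The rest is the argument of Novikoff (1962). Each update raises $\mathbf w^{*\top}\mathbf w$ by at least 1. It raises $\|\mathbf w\|^2$ by at most $N_f$, by (1) and $\mathbf w^\top\mathbf F_t\mathbf u\ge0$. After $M$ updates, $M\le\|\mathbf w^*\|\sqrt{MN_f}$. □

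> [2] The separability condition of Martins et al. (2009, Prop. 2 and Cor. 3) requires $r_t(\mathbf w^*)=0$ and $\|\mathbf w^*\|\sqrt{N_f}\,L'<1$. Here every point of $\bar{\mathcal Z}\setminus\mathcal Z$ must have two points of $V$ within distance $L'$, and their proof needs these to be distinct. This condition forces $\bar{\mathcal Z}=\mathcal Z$. By (1), zero hinge loss implies $\|\mathbf w^*\|\sqrt{N_f}\ge1$, so $L'<1$. But if some $\bar{\mathbf z}\in\bar{\mathcal Z}$ violates a supporting inequality of $\mathcal Z$ that is tight at $\mathbf z\in V$, then the segment $(\mathbf z,\bar{\mathbf z}]$ avoids $\mathcal Z$. Its points near $\mathbf z$ give $L'\ge1$.

A last consequence of Lemma 1 is that the relaxed and exact *maximizers* are close, and not only the optimal values.

**Proposition 4** *Let $\bar{\mathbf z}$ maximize $\mathbf c^\top\mathbf z$ over $\bar{\mathcal Z}$, and let $\mathbf z^\circ\in V$ maximize it over $\mathcal Z$. From these points one can compute, in $O(n)$ operations, a maximizer $\hat{\mathbf z}$ over $\mathcal Z$ with $\|\hat{\mathbf z}-\bar{\mathbf z}\|_1\le2L$.*

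*Proof:* Let $D=\|\bar{\mathbf z}-\mathbf z^\circ\|_1$. If $D\le2L$, take $\hat{\mathbf z}=\mathbf z^\circ$. Otherwise take $\hat{\mathbf z}=\mathbf z^\circ+(1-L/D)(\bar{\mathbf z}-\mathbf z^\circ)$, which is at distance $L$ from $\bar{\mathbf z}$. It belongs to $\mathcal Z$ by Lemma 1, and it is optimal because $\mathbf c^\top\bar{\mathbf z}\ge\mathbf c^\top\mathbf z^\circ$. □

### 3.2. Balancing Accuracy and Exact Inference

Algorithm 1 keeps the randomized subgradient scheme of Martins et al. (2009), which builds on Ratliff et al. (2006). It offers two update rules.

Rule I replaces the outer polytope by the inner one. Rule II solves the relaxation at every step, and uses an occasional exact call to cancel the bias of the relaxed subgradient. Such randomized corrections are standard in multilevel Monte Carlo (Giles, 2008; Blanchet & Glynn, 2015; Hu et al., 2021). They are effective here because of Prop. 4, which bounds the correction in terms of $L$ although the hinge loss is not smooth.

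> **Algorithm 1** Online Subgradient with Inner or Corrected Steps
>
> **Input:** the sample, a probability $p$, a step size $\alpha$, a rule (I or II)
>
> Set $\mathbf w_1\leftarrow\mathbf 0$. For $t=1,\dots,m$:
>
> 1. Draw $\sigma_t\sim\text{Bernoulli}(p)$, independently of everything else.
> 2. *Rule I.* Let $\mathbf z_t'$ maximize $\hat\ell(\cdot\,;\mathbf z_t,\mathbf w_t)$ over $\mathcal Z$ if $\sigma_t=1$, and over $\underline{\mathcal Z}(\mathbf z_t)$ if $\sigma_t=0$.
>
>    *Rule II.* Let $\bar{\mathbf z}_t$ maximize $\hat\ell(\cdot\,;\mathbf z_t,\mathbf w_t)$ over $\bar{\mathcal Z}$. If $\sigma_t=0$, set $\mathbf z_t'\leftarrow\bar{\mathbf z}_t$. If $\sigma_t=1$, obtain $\hat{\mathbf z}_t$ from exact LAI and Prop. 4, and set $\mathbf z_t'\leftarrow\bar{\mathbf z}_t+(\hat{\mathbf z}_t-\bar{\mathbf z}_t)/p$.
> 3. Set $\mathbf g_t\leftarrow\mathbf F_t(\mathbf z_t'-\mathbf z_t)$ and $\mathbf w_{t+1}\leftarrow\mathrm{Proj}_{\mathcal W}(\mathbf w_t-\alpha\mathbf g_t)$.
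>
> **Return** $\hat{\mathbf w}=\frac1m\sum_{t=1}^m\mathbf w_t$.

### 3.3. Generalization Bounds

We use three standard facts. First, for any vectors $\mathbf g_t$ and all $\mathbf w\in\mathcal W$, the projected updates satisfy (Zinkevich, 2003)

$$\sum_t\mathbf g_t^\top(\mathbf w_t-\mathbf w)\le\frac{\|\mathbf w\|^2}{2\alpha}+\frac\alpha2\sum_t\|\mathbf g_t\|^2. \tag{6}$$

Second, let $f_t:\mathcal W\to[0,\Lambda]$ be identically distributed random convex functions with mean $f$, where $f_t$ is independent of the history that determines $\mathbf w_t$. The Hoeffding–Azuma and Jensen inequalities give, with probability at least $1-e^{-\iota}$ (cf. Cesa-Bianchi et al., 2004),

$$f(\hat{\mathbf w})\le\frac1m\sum_tf_t(\mathbf w_t)+\Lambda\sqrt{\frac{\iota}{2m}}. \tag{7}$$

Third, suppose that martingale differences $\xi_t\le c$ have conditional variances summing to at most $v$. Then $\sum_t\xi_t\le\sqrt{2v\iota}+2c\iota/3$ with probability at least $1-e^{-\iota}$ (Freedman, 1975).

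**Proposition 5** *Let $\eta\in[0,1]$ and $\lambda>0$. Run Rule I with $p=1-\eta$ and $\alpha=1/(\lambda m)$. With probability at least $1-\delta$, for all $\mathbf w\in\mathcal W$,*

$$\mathbb E\ell(h_{\hat{\mathbf w}}(X);Y)\le\frac1m\sum_tr_t(\mathbf w)+\frac\lambda2\|\mathbf w\|^2+\frac{R^2}{2\lambda m}+\Lambda\sqrt{\frac{\ln(1/\delta)}{2m}}+2L\eta. \tag{8}$$

*If $\eta=1$, no exact call is made, and (8) also holds for the relaxed predictor $\bar h_{\hat{\mathbf w}}$.*

*Proof:* Let $f_t=\sigma_tr_t+(1-\sigma_t)\underline r_t$. This function is convex, and $\mathbf g_t$ is a subgradient of it at $\mathbf w_t$. By Prop. 2, $0\le f_t\le r_t$ and $\mathbf z'_t\in\mathcal Z$, so $\|\mathbf g_t\|\le R$. Then (6) gives

$$\frac1m\sum_tf_t(\mathbf w_t)\le\frac1m\sum_tr_t(\mathbf w)+\frac\lambda2\|\mathbf w\|^2+\frac{R^2}{2\lambda m}.$$

By (4), the mean $f=(1-\eta)\mathbb Er+\eta\,\mathbb E\underline r$ satisfies $f(\hat{\mathbf w})\ge\mathbb E\ell(h_{\hat{\mathbf w}}(X);Y)-2L\eta$. When $\eta=1$, the same holds for $\bar h_{\hat{\mathbf w}}$. Apply (7). □

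With the same expected number of exact calls, (8) replaces the factor $1+\|\mathbf w\|\sqrt{N_f}$ of (2) by 2. The former is at least 2 for any $\mathbf w$ that has zero hinge loss on even one example, and it is unbounded as the margin shrinks.

The next bound depends on the *number* of exact calls, rather than on their proportion.

**Proposition 6** *Let $\iota=\ln(3/\delta)$, and let $k$ be an integer with $6\iota\le k\le m$. Put*

$$\Delta=2L\sqrt{N_f},\qquad\Gamma=R\sqrt m+\Delta m\sqrt{5/k}.$$

*Run Rule II with $p=k/(2m)$ and $\alpha=B/\Gamma$, and abort if a $(k+1)$-th exact call is requested. With probability at least $1-\delta$, the run completes and*

$$\mathbb E\ell(h_{\hat{\mathbf w}}(X);Y)\le\mathbb Er(\hat{\mathbf w})\le r^*+\frac{BR+\Lambda\sqrt{\iota/2}}{\sqrt m}+15\,SL\sqrt{\frac\iota k}. \tag{9}$$

*Proof:* We analyze the run without the abort rule. By the Chernoff bound, $\sum_t\sigma_t\le k$ except with probability $e^{-k/6}\le\delta/3$. On this event the two runs coincide.

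Define $\hat{\mathbf z}_t$ for every $t$ as the point that the algorithm would compute if $\sigma_t=1$. Let $\hat{\mathbf g}_t=\mathbf F_t(\hat{\mathbf z}_t-\mathbf z_t)$ and $\mathbf d_t=\mathbf F_t(\hat{\mathbf z}_t-\bar{\mathbf z}_t)$. Then $\hat{\mathbf g}_t$ is a subgradient of $r_t$ at $\mathbf w_t$, and

$$\mathbf g_t=\hat{\mathbf g}_t+(\sigma_t/p-1)\mathbf d_t,\qquad\|\hat{\mathbf g}_t\|\le R,\qquad\|\mathbf d_t\|\le\Delta .$$

The last bound follows from (1) and Prop. 4.

When $\sum_t\sigma_t\le k$, we have $\sum_t(\sigma_t/p-1)^2\le m+k/p^2\le5m^2/k$. Minkowski's inequality then gives $\sum_t\|\mathbf g_t\|^2\le\Gamma^2$. Let $\mathbf w^*$ attain $r^*$. By convexity and (6),

$$\sum_t\big(r_t(\mathbf w_t)-r_t(\mathbf w^*)\big)\le B\Gamma+\sum_t\xi_t,\qquad\xi_t\triangleq(\sigma_t/p-1)\,\mathbf d_t^\top(\mathbf w^*-\mathbf w_t). \tag{10}$$

Condition on the sample, which fixes $\mathbf w^*$. The $\xi_t$ are then martingale differences, with $|\xi_t|\le2B\Delta/p$ and conditional variances at most $4B^2\Delta^2/p$. By Freedman's inequality, except with probability $\delta/3$,

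$$\frac1m\sum_t\xi_t\le4B\Delta\sqrt{\frac\iota k}+\frac83B\Delta\frac\iota k\le5.1\,B\Delta\sqrt{\frac\iota k},$$

where we used $\iota/k\le1/6$.

Divide (10) by $m$, and note that $B\Delta=2SL$, $\iota>1$ and $2(\sqrt5+5.1)<15$. This gives

$$\frac1m\sum_tr_t(\mathbf w_t)\le r^*+\frac{BR}{\sqrt m}+15\,SL\sqrt{\frac\iota k}.$$

Finally, apply (7) with $f_t=r_t$, which fails with probability at most $\delta/3$. □

Together, the two rules give our main upper bound.

**Corollary 7** *Let $S\ge1$ and $\iota=\ln(3/\delta)$. For every budget $0\le k\le m$, Algorithm 1 can be run with at most $k$ exact calls and $2m$ LPs so that, with probability at least $1-\delta$,*

$$\mathbb E\ell(h_{\hat{\mathbf w}}(X);Y)\le r^*+\frac{BR+\Lambda\sqrt{\iota/2}}{\sqrt m}+L\min\Big\{2,\;15\,S\sqrt{\frac\iota k}\Big\}. \tag{11}$$

*For $k=0$ the minimum is understood to be 2.*

*Proof:* If the minimum equals 2, use Prop. 5 with $\eta=1$ and $\lambda=R/(B\sqrt m)$. Otherwise $k\ge6\iota$, and Prop. 6 applies. □

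The relaxation term therefore vanishes along any sequence $k\to\infty$. By comparison, Cor. 6 of Martins et al. (2009) uses $m-O(\sqrt m)$ exact calls.

One could also discard all but $k$ examples and train exactly. The standard bound for that method is of order $(BR+\Lambda\sqrt\iota)/\sqrt k$, and so scales with the size of the whole output. In (11) these quantities are divided by $\sqrt m$, and only $SL$ is divided by $\sqrt k$.

Prop. 6 uses (C) only through Prop. 4, so it extends to any relaxation with a proximity bound. For example, let $\bar{\mathcal Z}$ be the intersection of the cube with $s$ integer equations whose coefficients are at most $\kappa$ in absolute value, and let $V$ be its set of integer points. Eisenbrand and Weismantel (2019, Thm. 7) show that every optimal vertex of $\bar{\mathcal Z}$ is within $\ell_1$-distance $s(2s\kappa+1)^s$ of an optimal integer point. Hence (9) holds with this number in place of $2L$, without assuming (C). For this, the LP solver must return a vertex, and the exact solver must break ties by distance to it, which is a linear objective on $\{0,1\}^n$.

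## 4. Lower Bounds

We now show that the relaxation term in (11) is optimal. The learner may be randomized and has unlimited computation. It sees the sample and the features, and it accesses the polytopes through oracles.

An exact call returns a maximizer over $\mathcal Z$ of any linear objective. A **relaxed call** is either a linear optimization query or a separation query for $\bar{\mathcal Z}$. The number of relaxed calls must be limited, since otherwise the learner could enumerate the integer points of $\bar{\mathcal Z}$.

The learner outputs any $\hat{\mathbf w}\in\mathbb R^d$. For definiteness, $h_{\hat{\mathbf w}}$ returns the lexicographically largest maximizer. The comparison class $\mathcal W$ is the ball of radius $B$.

As in the classical bounds of Nemirovski and Yudin (1983), we hide orthogonal directions that must be found one at a time. We also need an outer polytope that satisfies (C) and reveals almost nothing about these directions.

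**Proposition 8** *Let $B>0$, and let $a\ge0$, $\beta\ge1$, $k\ge0$, $m\ge1$ and $d\ge2^{13}(k+1)^2$ be integers. Consider any learner that makes at most $k$ exact calls and at most $2^\beta d/100$ relaxed calls. There is an instance with $n=a+4\beta d$ and $N_f=1$ on which, with probability at least $3/4$,*

$$\mathbb E\ell(h_{\hat{\mathbf w}}(X);Y)\ge r^*+\min\Big\{a+\beta,\;\frac{\beta S}{8\sqrt{k+1}}\Big\}. \tag{12}$$

*The instance has $\bar{\mathcal Z}\cap\{0,1\}^n=V$. It satisfies (C) with $L=(a+3\beta)/2$, and also with $L=\beta$ if $a=0$. Every vertex of $\bar{\mathcal Z}$ is within distance $3\beta$ of $V$.*

*Proof:* We draw the instance at random.

*Construction.* There is a single input, whose label is $\mathbf 0$. There are $a$ common parts with zero features. For each $j\in\{1,\dots,d\}$ and $\epsilon\in\{\pm1\}$, there is a block of $2\beta$ parts, each with feature vector $\epsilon\mathbf e_j$. Thus $S=B$.

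A *candidate* consists of all the common parts and exactly $\beta$ parts from one block. There are $N=2d\binom{2\beta}{\beta}\ge2^{\beta+1}d$ candidates, at mutual distance at least 2. Let $\mathcal P$ be the convex hull of $\mathbf 0$ and all the candidates.

Put $\mu=32(k+1)$, and declare each candidate *present* independently with probability $\pi=\mu/N$. Let $V$ consist of $\mathbf 0$ and the present candidates, and let

$$\bar{\mathcal Z}=\{\mathbf z\in\mathcal P\mid\|\mathbf z-\mathbf y\|_1\ge\tfrac12\text{ for every absent candidate }\mathbf y\}.$$

These constraints are linear on the cube. We have $\mathcal Z\subseteq\bar{\mathcal Z}$ and $\bar{\mathcal Z}\cap\{0,1\}^n=V$.

*Geometry.* Suppose that some candidate $\mathbf y$ is present. Any $\mathbf z\in\mathcal P$ is $\tau$ times a convex combination of candidates, for some $\tau\in[0,1]$. Therefore

$$\|\mathbf z\|_1=\tau(a+\beta),\qquad\|\mathbf z-\mathbf y\|_1\le(1-\tau)a+(1+\tau)\beta .$$

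The two distances sum to at most $a+3\beta$, and the first is at most $\beta$ when $a=0$. This gives both claims about (C).

A vertex of $\bar{\mathcal Z}$ is either a vertex of $\mathcal P$, and then belongs to $V$, or lies at distance $1/2$ from a candidate. In the latter case it is within $2\beta+1/2\le3\beta$ of $\mathbf y$.

*Oracles.* We answer calls by inspecting candidates, where an inspection reveals whether one candidate is present. All ties are broken by fixed rules.

A separation query outside $\mathcal P$ needs no inspection. A query inside $\mathcal P$ is at distance less than $1/2$ from at most one candidate, so one inspection suffices.

For a relaxed optimization query, find an optimal vertex $\mathbf y$ of $\mathcal P$, and return it if it is $\mathbf 0$ or present. If it is absent, return an optimal vertex of the slice $\{\mathbf z\in\mathcal P\mid\|\mathbf z-\mathbf y\|_1=1/2\}$. This slice lies in $\bar{\mathcal Z}$, since it is at distance at least $3/2$ from the other candidates. It contains an optimum, because any point of $\bar{\mathcal Z}$ can be moved toward $\mathbf y$ until it meets the slice, without lowering the objective. Again one inspection suffices.

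For an exact call, scan the vertices of $\mathcal P$ in decreasing order of the objective, and stop at $\mathbf 0$ or at a present candidate.

Given the history, the uninspected candidates are always present independently with probability $\pi$. An exact call therefore inspects at most $1/\pi$ new candidates in expectation. The expected total number of inspected candidates is at most $N/200+k/\pi\le N/200+N/32$. By Markov's inequality, it exceeds $N/4$ with probability at most $1/50+1/8$.

*The learner's loss.* Opposite blocks have opposite scores. Hence, whatever $\hat{\mathbf w}$ is, at least $N/2$ candidates have a nonnegative score. If at most $N/4$ candidates were inspected, at least $N/4$ of those with nonnegative score remain uninspected. One of them is present except with conditional probability $(1-\pi)^{N/4}\le e^{-\mu/4}$. In that case $h_{\hat{\mathbf w}}$ returns a candidate, and its loss is $a+\beta$.

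*The comparator.* Let $T$ be the number of present candidates. We have $T\le2\mu$ except with probability $e^{-\mu/3}$. Two present candidates share an index $j$ with probability at most $\mu^2/(2d)\le1/16$.

Suppose that $1\le T\le2\mu$ and that no index is shared. Set $\mathbf w^*=-(B/\sqrt T)\sum\epsilon\mathbf e_j$, where the sum runs over the blocks $(j,\epsilon)$ of the present candidates. Then $\|\mathbf w^*\|=B$, and every present candidate has score $-\beta B/\sqrt T$. Hence

$$r^*\le\max\Big\{0,\;a+\beta-\frac{\beta B}{\sqrt{2\mu}}\Big\}.$$

Since $\sqrt{2\mu}=8\sqrt{k+1}$, this gives (12).

The exceptional probabilities sum to at most $1/50+1/8+1/16+e^{-8}+e^{-32/3}<1/4$. So with probability at least $3/4$, over both the instance and the learner, $T\ge1$ and (12) holds. Averaging yields a fixed instance with the stated properties. □

**Corollary 9** *Let $L$ be a positive integer. In the model of Prop. 8, the following worst-case lower bounds on $\mathbb E\ell(h_{\hat{\mathbf w}}(X);Y)-r^*$ hold with probability at least $3/4$, for every sample size.*

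*(i) Under (C), the excess is at least $L\min\{1,\,S/(8\sqrt{k+1})\}$, even with $2^L$ relaxed calls and $n=O(L(k+1)^2)$.*

*(ii) Under (C), it is at least $2L-2\beta$ for any integer $1\le\beta\le2L/3$, provided that $S\ge16(L/\beta)\sqrt{k+1}$.*

*(iii) If (C) is required only of the vertices of $\bar{\mathcal Z}$, and 3 divides $L$, it is at least $SL/(24\sqrt{k+1})$.*

*Proof:* In Prop. 8, take $a=0$ and $\beta=L$ for (i). Take $a=2L-3\beta$ for (ii). Take $\beta=L/3$ and $a=\lceil\beta S\rceil$ for (iii). □

In these instances we may take $R=2\beta$ and $\Lambda=a+\beta+\beta B$. Neither depends on $m$ or $d$, so the statistical term of (11) vanishes as $m$ grows. Increasing $d$ accommodates any dimension-independent number of relaxed calls. Free access to the inner polytope would not help either, since it equals $\{\mathbf 0\}$ in (i) and (ii).

At fixed confidence and for $S\ge1$, Cor. 7 and part (i) thus identify the optimal relaxation term as

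$$\Theta\Big(L\min\Big\{1,\frac S{\sqrt{k+1}}\Big\}\Big).$$

Part (ii) shows that no smaller constant can replace 2. Part (iii) explains why a new argument was needed. The proof of (2) goes through when (C) holds only at the vertices of $\bar{\mathcal Z}$, and under that weaker assumption the factor $S$ is unavoidable at $k=0$.

## 5. Conclusions

We determined the cost of LP relaxed training under the geometric condition of Martins et al. (2009). Without exact inference the cost is $2L$, whatever the norm of the weights. It stays of order $L$ until about $S^2$ exact calls have been made, and it then decreases as $SL/\sqrt k$. In the worst case, more data alone do not close the gap, but any unbounded number of exact calls does.

Our lower bounds concern learners that output a weight vector and access the polytopes through oracles. We do not know whether they extend to arbitrary predictors, or to explicitly described relaxations under a complexity assumption. It is also open whether a proximity bound alone yields a norm-free relaxation term without exact calls.
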